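# A Kolmogorov–Feller criterion for the Fréchet mean on non-compact symmetric spaces of arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a curvature-dependent Kolmogorov–Feller condition for i.i.d., geodesically symmetric data on a non-compact symmetric space of any rank. It is always necessary for the weak law of the sample Fréchet mean, and a version with a smaller constant is always sufficient. The two versions coincide when the sample Hessian itself obeys a weak law. The remaining gap is real: on $3\times3$ positive-definite matrices, two symmetric laws with the same center can obey the weak law while the sample mean of their mixture is not even tight. Under the Hessian condition, we also give a necessary and sufficient condition that requires neither symmetry nor independence.

---

For i.i.d. real random variables that are symmetric about zero, the Kolmogorov–Feller theorem (Feller, 1971) reads

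$$
\frac1n\sum_{i=1}^n X_i\overset{\mathbb P}{\to}0\quad\Longleftrightarrow\quad n\,\mathbb P(|X_1|>n)\to0. \tag{1}
$$

Lee and Jung (2025) carried the sufficiency part to the sample Fréchet mean $\mu_n=\operatorname{argmin}_x\sum_{i\le n}d^2(x,X_i)$ on a non-compact symmetric space, Euclidean factors being allowed. If the law of $X_1$ is geodesically symmetric about $\mu$, then $n\mathbb P(d(X_1,\mu)>n)\to0$ implies $\mu_n\to\mu$ in probability. They conjectured that the converse fails in curved spaces and left open the problem of a nonlinear converse. They also tied this problem to reversing their inequality $d(x,\mu_n)\le\|n^{-1}\sum_i\mathrm{Log}_xX_i\|_x$.

Other laws of large numbers and risk bounds for this mean rest on moment assumptions (Sturm, 2003; Kendall and Le, 2011; Brunel and Serres, 2025; Schötz, 2026). Under such assumptions, negative curvature is known to reduce the variance (Pennec, 2019). Without moments, it can decide whether there is convergence at all. A distant observation pulls on the mean, but it also makes the Fréchet function more convex in every direction with which it spans a curved plane. In higher rank, the accumulated convexity can grow at many different speeds in different directions.

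We compare pull and convexity separately along each orthogonal projection, after realizing the space in the positive-definite matrices. A maximum principle shows that these directions suffice, and it leads to a sharpened form of the Lee–Jung inequality together with a reverse inequality (Theorem 4).

From these we obtain the tail criterion of Theorem 1, for symmetric i.i.d. data. It is exact under a regularity condition on the Hessian. Without that condition we do not obtain a single necessary and sufficient condition, although our necessary conditions imply convergence outside a set of sample sizes of logarithmic density zero. Theorem 2 shows that no condition preserved by mixtures can close this gap. Theorem 3 removes symmetry and independence under the Hessian condition.

Several ingredients have precedents. Testing along singular directions is the idea behind the stability inequalities of Kapovich, Leeb and Millson (2009). Variation of the Hessian of the squared distance is studied, through self-concordance, by Hirai, Nieuwboer and Walter (2023). We use instead the monotonicity of operator means (Kubo and Ando, 1980) and the commutator structure of noncommutative Dirichlet forms (Davies and Lindsay, 1992). Our matrix normalization is in the spirit of Hahn and Klass (1980), and it solves an equation of the type introduced by Maronna (1976). For classical limit theorems in logarithmic density, see Berkes and Dehling (1993).

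## 1. A Kolmogorov–Feller criterion for Fréchet means

After its irreducible factors are rescaled, every non-compact symmetric space is a complete totally geodesic submanifold of some $\mathrm{Sym}^+(k)$ with the affine-invariant distance (Eberlein, 1996, Section 2.6). Euclidean factors are realized by diagonal matrices, and products by block-diagonal ones. Rescaling and embedding preserve Fréchet means, geodesic symmetries and convergence. We therefore work in $\mathrm{Sym}^+(k)$. On any other space, the conditions below are read in such an embedding. A center of symmetry is always moved to $I$, so that geodesic symmetry of $X$ means that $V=\log X$ and $-V$ have the same law.

We write $|\cdot|$ for the Frobenius norm. A *projection* is a nonzero orthogonal projection matrix. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$.

Let $V$ be symmetric with eigenvalues $\lambda_a$, and let $U_{ab}$ be the entries of $U\in\mathbb R^{k\times k}$ in an orthonormal eigenbasis of $V$. Put $\psi(s)=s/(1-e^{-s})$, with $\psi(0)=1$, and define

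$$
q_V(U)=\sum_{a,b}\psi(\lambda_b-\lambda_a)U_{ab}^2,\qquad
h_V(U)=\sum_{a,b}\frac{\lambda_a-\lambda_b}{2}\coth\Big(\frac{\lambda_a-\lambda_b}{2}\Big)U_{ab}^2 .
$$

Then $h_V(U)\ge|U|^2$, and

$$
q_{-V}(U)=q_V(U^T),\qquad h_V=\tfrac12(q_V+q_{-V}),\qquad q_V(U)-q_V(U^T)=\operatorname{tr}V(U^TU-UU^T). \tag{2}
$$

On symmetric matrices, both forms equal the Hessian of $\frac12d^2(\cdot,e^V)$ at $I$.

For a random $V$, $t>1$ and $U\ne0$, let $a_t(U)$ be the unique positive solution of

$$
a=t\,\mathbb E\min\{h_V(U),a\}.
$$

This is the typical convexity that $t$ observations produce in the direction $U$. For $\eta>0$, set

$$
\tau_t(\eta)=t\,\mathbb P\big(|\operatorname{tr}PV|>a_t(P)+\eta\,h_V(P)\ \text{ for some projection }P\big).
$$

We consider two conditions on the law of $V$.

- **(K$_\eta$)** $\tau_n(\eta)\to0$ as $n\to\infty$.
- **(SV)** The function $t\mapsto\mathbb E\min\{1+|V|,t\}$ is slowly varying.

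For $k=1$ we have $a_n(1)=n$ and $h_V(1)=1$, so each (K$_\eta$) is the condition in (1). In general $a_n(P)\ge n|P|^2$, so the condition of Lee and Jung implies (K$_\eta$) for every $\eta$.

For a base point $x$, write

$$
V_i^x=\log(x^{-1/2}X_ix^{-1/2}),\qquad S_n^x=\sum_{i\le n}V_i^x,\qquad q_n^x=\sum_{i\le n}q_{V_i^x}.
$$

The superscript is dropped when $x=I$. Our regularity condition at deterministic points $(m_n)$ is a weak law for the Hessian, extended to all matrix directions.

- **(H)** There are deterministic positive-definite quadratic forms $A_n$ on $\mathbb R^{k\times k}$ such that $\max_{U\neq0}|q_n^{m_n}(U)/A_n(U)-1|\overset{\mathbb P}{\to}0$.

**Theorem 1.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathrm{Sym}^+(k)$ and geodesically symmetric about $I$. There is a constant $\eta_k$, depending only on $k$, such that the following hold.*

*(i) If $\mu_n\overset{\mathbb P}{\to}I$, then (K$_{\eta_k}$) and (SV) hold.*

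*(ii) If (K$_\eta$) holds for every $\eta>0$, then $\mu_n\overset{\mathbb P}{\to}I$.*

*(iii) If (SV) holds and (K$_\eta$) holds for some $\eta$, then there is a set of integers of logarithmic density one along which $\mu_n\overset{\mathbb P}{\to}I$ and $\tau_n(\eta')\to0$ for every $\eta'>0$.*

*(iv) If (H) holds at $m_n=I$, then all the conditions (K$_\eta$) are equivalent, and each is necessary and sufficient for $\mu_n\overset{\mathbb P}{\to}I$. Condition (H) holds at $I$ whenever $\sup_{U\ne0}n\mathbb P(h_V(U)>\epsilon a_n(U))\to0$ for every $\epsilon>0$.*

The class of symmetric laws satisfying (1) is closed under mixtures. This property is lost in higher rank.

**Theorem 2.** *For every $k\ge3$, there are laws $\nu$ and $\nu'$ on $\mathrm{Sym}^+(k)$, both geodesically symmetric about $I$, such that:*

*(i) $\mu_n\overset{\mathbb P}{\to}I$ for i.i.d. samples from $\nu$;*

*(ii) $\nu'$ satisfies $n\,\nu'\{x:d(x,I)>n\}\to0$;*

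*(iii) $(\mu_n)$ is not tight for i.i.d. samples from $(\nu+\nu')/2$.*

Each (K$_\eta$) passes from two laws to their equal mixture, because the scale $a_t$ of the mixture is at least the scale $a_{t/2}$ of either component. So does (SV). Theorem 2 therefore shows that the converses of Theorem 1(i) and (ii) are false for $k\ge3$. It also shows that neither the exceptional set in (iii) nor Condition (H) in (iv) can be dropped.

For a positive-definite form $A$, define a norm on symmetric matrices by

$$
\|S\|_A=\max_P\frac{|\operatorname{tr}PS|}{A(P)},
$$

where $P$ ranges over projections. Under (H), the nonlinear weak law is equivalent to a linear one in this norm.

**Theorem 3.** *For each $n$, let $X_1,\dots,X_n$ have an arbitrary joint law, and suppose that (H) holds at $(m_n)$ with forms $A_n$.*

*(i) If $A_n(U^T)=A_n(U)$ for all $U$, then $d(\mu_n,m_n)\overset{\mathbb P}{\to}0$ if and only if $\|S_n^{m_n}\|_{A_n}\overset{\mathbb P}{\to}0$.*

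*(ii) In general, $d(\mu_n,m_n)\overset{\mathbb P}{\to}0$ if and only if there are deterministic $x_n$ with $d(x_n,m_n)\to0$, at which (H) holds with transposition-invariant forms $A_n'$, and $\|S_n^{x_n}\|_{A'_n}\overset{\mathbb P}{\to}0$.*

*(iii) If the $X_i$ are independent, each is geodesically symmetric about $I$, and $m_n=I$, then $\mu_n\overset{\mathbb P}{\to}I$ if and only if $\sum_{i\le n}\mathbb E\min\{1,\|V_i\|_{A_n}^2\}\to0$.*

By (2), the invariance in (i) is automatic when $m_n$ is the Fréchet mean of the summed laws restricted to bounded sets and $A_n$ is the corresponding truncated expectation of $q_n^{m_n}$. This is the analogue of Feller's truncated centering.

Theorems 1 and 3 are proved in Appendix B, and Theorem 2 in Appendix D. The main step is the following deterministic result, proved in Appendix A. Put

$$
\rho_n(x)=\|S_n^x\|_{q_n^x},\qquad
\kappa_n(x)=\max_{U\ne0}\frac{|q_n^x(U)-q_n^x(U^T)|}{q_n^x(U)+q_n^x(U^T)}\le1 .
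$$

**Theorem 4.** *For all $n$ and all $x,X_1,\dots,X_n\in\mathrm{Sym}^+(k)$,*

$$
1-e^{-2d(x,\mu_n)}\le2k^{3/2}\rho_n(x). \tag{3}
$$

*If $d(x,\mu_n)\le c$, then also*

$$
\rho_n(x)\le C\{d(x,\mu_n)+\kappa_n(x)\}. \tag{4}
$$

The constants depend neither on $n$ nor on the spread of the data. Since $\rho_n(x)\le|S_n^x|/n$, inequality (3) sharpens the Lee–Jung inequality at small distances, up to a constant.

## 2. Examples

Details for both examples are in Appendix C.

**Example 1 (Independent radius and direction).** Let $V=R\Theta$, where $R\ge0$ is independent of a bounded random symmetric matrix $\Theta\overset d=-\Theta$ that is not almost surely zero. This includes the laws that are elliptical in the tangent space. There are two cases.

- If some projection $P$ commutes with $\Theta$ almost surely and $\mathbb P(\operatorname{tr}P\Theta\ne0)>0$, the weak law holds if and only if $n\mathbb P(R>n)\to0$.
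- Otherwise, it holds if and only if $\mathbb E\min\{1+R,t\}$ is slowly varying.

For instance, take $k=2$, $\Theta$ uniform on the traceless unit circle, and $\mathbb P(R>t)\sim1/t$. Then the weak law holds, although the classical tail condition fails. These data lie in a hyperbolic plane, and every non-flat non-compact symmetric space contains a totally geodesic one. This confirms the conjecture of Lee and Jung on all such spaces.

**Example 2 (Cauchy data approaching a geodesic).** Let $\Lambda\ne0$ be diagonal and traceless. Let $R$ be standard Cauchy, and let $Z$ be independent of $R$ and uniform on the unit sphere of antisymmetric matrices. For $\beta>0$, put

$$
V=R\,e^{\delta Z}\Lambda e^{-\delta Z},\qquad\delta=\{\log(e+|R|)\}^{-\beta}.
$$

The law of $d(X,I)$ does not depend on $\beta$. Nevertheless, the weak law holds if and only if $\beta\le1/2$.

## Appendix A. Proof of Theorem 4

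Fix the data, and define

$$
Q_x(U)=q_n^x(x^{-1/2}Ux^{1/2}),\qquad J(x)=\sum_i\log(X_ix^{-1})=x^{1/2}S_n^xx^{-1/2}.
$$

The mean satisfies $J(\mu_n)=0$. We use the same symbol for a quadratic form and its symmetric bilinear form.

The *$x$-adjoint* of $U$ is $U^*=xU^Tx^{-1}$, and an *$x$-projection* is a nonzero $x$-self-adjoint idempotent. Thus $\rho_n(x)$ is the maximum of $|\operatorname{tr}PJ(x)|/Q_x(P)$ over $x$-projections, and $\kappa_n(x)$ compares $Q_x(U)$ with $Q_x(U^*)$. The geodesics from $x$ are the curves $e^{tW}x$ with $W=W^*$.

**Lemma 1.**

*(a) The quantities $Q_x(U)$ and $\operatorname{tr}UJ(x)$ are invariant under $(x,X_i,U)\mapsto(gxg^T,gX_ig^T,gUg^{-1})$ for invertible $g$. Moreover, $Q_y\le e^{2d(x,y)}Q_x$.*

*(b) Along a geodesic $\gamma(t)=e^{tW}x$, for every matrix $U$,*
$$
\tfrac{d}{dt}\operatorname{tr}UJ(\gamma(t))=-Q_{\gamma(t)}(U,W).
$$

*(c) With $\Pi_t=e^V(e^V+t)^{-1}$,*
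$$
h_V(U)=|U|^2+\frac12\int_0^\infty|[\Pi_t,U]|^2\,\frac{dt}{t}. \tag{5}
$$

*(d) Let $P,P'$ be $x$-projections. Then $Q_x(P,P')\le0$ if $PP'=0$, and $Q_x(P,P')\ge0$ if their ranges are nested. If $W=W^*$ commutes with $P$ and has spectral radius $r$, then $|Q_x(P,W)|\le2rQ_x(P)$.*

*Proof.* By additivity, it is enough to treat one observation $X=e^V$.

(a) Put $|U|_x^2=\operatorname{tr}(x^{-1}UxU^T)$, which has the stated invariance. We claim that

$$
Q_x(U)=\int_0^1\min_{U_1+U_2=U}\Big\{\frac{|U_1|_x^2}{1-\theta}+\frac{|U_2|_X^2}{\theta}\Big\}\,d\theta .
$$

Applying $g=x^{-1/2}$ reduces the claim to $x=I$. There $|U|_X^2=\sum e^{\lambda_b-\lambda_a}U_{ab}^2$, so the minimization is entrywise, and $\int_0^1(1-\theta+\theta e^{-s})^{-1}d\theta=\psi(s)$ proves the claim. The formula gives the invariance of $Q_x$, and that of $\operatorname{tr}UJ(x)$ is immediate. The inequality follows from $|U|_y^2\le e^{2d(x,y)}|U|_x^2$.

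(b) By (a), we may assume that $\gamma(t)=I$, so that $W$ is symmetric. In an eigenbasis of $X$, the $(b,a)$ entry of $\frac{d}{ds}\log(Xe^{-sW})|_{s=0}$ is

$$
-\frac{\lambda_b-\lambda_a}{e^{\lambda_b}-e^{\lambda_a}}\,e^{\lambda_b}W_{ba}=-\psi(\lambda_b-\lambda_a)W_{ab}.
$$

(c) The eigenvalues $\pi_a$ of $\Pi_t$ satisfy $\int_0^\infty\pi_a(1-\pi_b)\,dt/t=\psi(\lambda_a-\lambda_b)$. Hence
$$
\int_0^\infty(\pi_a-\pi_b)^2\,dt/t=\psi(\lambda_a-\lambda_b)+\psi(\lambda_b-\lambda_a)-2,
$$
which is (5).

(d) Take $x=I$ and use (5). If $PP'=0$, then $\langle[\Pi_t,P],[\Pi_t,P']\rangle=-2|P'\Pi_tP|^2$. If $P\le P'$, apply this to $P$ and $I-P'$, and note that $\operatorname{tr}PP'\ge0$.

For the last assertion, write $W=W_1\oplus W_2$ relative to $P$. The only nonzero blocks of $[\Pi_t,P]$ are $B=(I-P)\Pi_tP$ and $-B^T$. The corresponding blocks of $[\Pi_t,W]$ are $BW_1-W_2B$ and its negative transpose, each of norm at most $2r|B|$. Also $|\operatorname{tr}PW|\le r|P|^2$. ∎

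*Proof of (3).* Take $x=I$ and $\mu_n=e^w$ with $w\neq0$. By Lemma 1(b),

$$
\operatorname{tr}US_n=\int_0^1Q_{e^{tw}}(U,w)\,dt. \tag{6}
$$

Choose $w'\in\{w,-w\}$ with largest eigenvalue $\|w\|_{\rm op}\ge|w|/\sqrt k$. Let $s_1<\dots<s_m$ be its distinct positive eigenvalues, put $s_0=0$, and let $P_j$ be its spectral projection for $[s_j,\infty)$. Then

$$
w'=\sum_j(s_j-s_{j-1})P_j-w'_-,
$$

where $w'_-$ is a nonnegative combination of spectral projections orthogonal to every $P_j$. All these projections are $e^{tw}$-projections.

Pick $j$ with $s_j-s_{j-1}\ge|w|/k^{3/2}$. By Lemma 1(d) and (a),

$$
Q_{e^{tw}}(P_j,w')\ge(s_j-s_{j-1})Q_{e^{tw}}(P_j)\ge k^{-3/2}|w|e^{-2t|w|}Q_I(P_j).
$$

Inserting this in (6) with $U=P_j$ gives (3). ∎

*Proof of (4).* Now normalize so that $\mu_n=I$. Put $\delta=d(x,I)\le c$ and $h=Q_I$. Since $S_n=0$, (2) gives $h=\sum_ih_{V_i}$, and $h$ is invariant under transposition. By Lemma 1(a), $Q_y$ is comparable to $h$ at every point $y$ used below.

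Let $P$ be an $x$-projection and $\sigma=2P-I$. The matrix $x^{-1/2}\sigma x^{1/2}$ is orthogonal, so $\sigma=\sigma^{-1}$ has operator norm at most $e^\delta$. Also $P^T=x^{-1}Px$, so $|P^T-P|\le C\delta$.

The map $y\mapsto\sigma y\sigma^T$ is an isometric involution. Its fixed points are exactly the $y$ for which $P$ is a $y$-projection. It fixes $x$, and it fixes the midpoint $z=(\sigma\sigma^T)^{1/2}$ of $I$ and $\sigma\sigma^T$. We have $d(z,I)\le C\delta$. We pass from $x$ to $I$ through $z$.

**Step 1: from $x$ to $z$.** The geodesic from $z$ to $x$ consists of fixed points. Its generator $W=\log(xz^{-1})$ commutes with $P$ and has spectral radius at most $C\delta$. By Lemma 1(b) and (d),

$$
|\operatorname{tr}P\{J(x)-J(z)\}|\le C\delta\,h(P).
$$

**Step 2: from $z$ to $I$.** Put $u=\log z$. Since $J(I)=0$, Lemma 1(b) and the Cauchy–Schwarz inequality give $|\operatorname{tr}PJ(z)|\le C\{h(P)h(u)\}^{1/2}$.

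Now $u=\frac12\log(I+\Delta)$, where $\Delta=\sigma\sigma^T-I=2\sigma(P^T-P)$. For small $c$ we have $\|\Delta\|_{\rm op}\le1/2$. The power series of the logarithm and the Leibniz rule give $|u|\le C|P^T-P|$ and, for every matrix $\Pi$,

$$
|[\Pi,u]|\le|[\Pi,\Delta]|\le C|[\Pi,P^T-P]|+C\delta|[\Pi,P]| .
$$

By (5), $h(u)\le Ch(P^T-P)+C\delta^2h(P)$. Together with Step 1, this yields

$$
|\operatorname{tr}PJ(x)|\le C\delta\,h(P)+C\{h(P)\,h(P^T-P)\}^{1/2}. \tag{7}
$$

**Step 3: the size of $P^T-P$.** Always $h(P^T-P)\le4h(P)$, which proves (4) when $\kappa_n(x)>1/2$. Otherwise put $\epsilon=\delta+\kappa_n(x)$, and consider the linear map

$$
TU=x^{-1}Ux=(U^*)^T .
$$

By Lemma 1(a) and the definition of $\kappa_n$, we have $h(TU)=h(U^*)=e^{O(\epsilon)}h(U)$. Thus the adjoint of $T$ for the inner product $h$ satisfies $T^\dagger=T^{-1}+O(\epsilon)$.

The eigenvalues of $T$ are real and equal to $1+O(\delta)$. Choose an $h$-orthonormal basis in which $T$ is upper triangular. Then $T^{-1}$ is upper triangular as well, so the relation for $T^\dagger$ forces the off-diagonal entries of $T$ to be $O(\epsilon)$. Hence

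$$
h(P^T-P)=h(TP-P)\le C\epsilon^2h(P),
$$

and (7) gives (4). ∎

## Appendix B. Proofs of Theorems 1 and 3, and auxiliary results

Until the proof of Theorem 3, the $V_i$ are i.i.d. copies of $V\overset d=-V$. Write $D=k^2$, $\rho_n=\rho_n(I)$ and $h_n=\sum_{i\le n}h_{V_i}$. Then $\rho_n=\|S_n\|_{h_n}$, and $h_n$ is unchanged when any $V_i$ changes sign.

We identify forms with symmetric operators on $\mathbb R^{k\times k}$, and write $H$ for the operator of $h_V$. Given a positive-definite $A$, set

$$
\ell=\operatorname{tr}(A^{-1}H),\qquad v=\|V\|_A,
$$

with $H_i,\ell_i,v_i$ for the $i$th observation. Note that $h_V\le\ell A$.

Both $a_t$ and $a_t/t$ are nondecreasing in $t$. In particular, (K$_\eta$) implies $\tau_t(\eta)\to0$ along real $t$. We put $\tau_t=1$ for $t\le1$.

We also use John's theorem: a norm in dimension at most $D$ is within a factor $\sqrt D$ of a Euclidean norm. It gives $\mathbb E\|\sum\zeta_i\|_A^2\le D\sum\mathbb E\|\zeta_i\|_A^2$ for independent centered $\zeta_i$.

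**Lemma 2.** *For all large real $m$, there is a positive-definite operator $A_m=mB_m$ such that, with $A=A_m$,*

$$
A_m=m\,\mathbb E\frac{H}{\max(1,\ell)},\qquad m\,\mathbb E\min(\ell,1)=D,\qquad a_{m/D}(U)\le A_m(U)\le a_m(U). \tag{8}
$$

*The operators $B_m$ are nondecreasing in $m$. Under (SV), $\log\det B_m=o(\log m)$.*

*Proof.* The map $\mathcal T_m(B)=\mathbb E[H\min\{1,m/\operatorname{tr}(B^{-1}H)\}]$ is nondecreasing in both $B$ and $m$. Since $H\ge\mathrm{Id}$, we have $\mathcal T_m(\mathrm{Id}/2)\ge\mathrm{Id}/2$ for large $m$. Also $\mathcal T_m(b\,\mathrm{Id})\le b\,\mathrm{Id}$ whenever $\mathbb E\min(\operatorname{tr}H,mb)\le b$, which holds for all large $b$.

The iterates starting from $\mathrm{Id}/2$ therefore increase to a fixed point $B_m\le b\,\mathrm{Id}$, which is nondecreasing in $m$. Since $\operatorname{tr}H\le C(1+|V|)$, under (SV) we may take $b=m^\epsilon$ for any fixed $\epsilon>0$ and all large $m$.

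The fixed point equation is the first identity in (8). Multiplying it by $A_m^{-1}$ and taking the trace gives the second. Finally, $y=h_V(U)/A_m(U)$ satisfies

$$
y/\max(1,\ell)\le\min(y,1)\le\min(\ell,1).
$$

Thus $1\le m\mathbb E\min(y,1)\le D$, which is the last assertion of (8). ∎

**Lemma 3.** *If $A(P)\ge a_t(P)$ for all projections $P$, then*

$$
t\,\mathbb E\min\{(v-\eta\ell)_+,1\}^2\le2\int_0^1\tau_{st}(\eta)\,ds .
$$

*Under (K$_\eta$), the right side tends to zero as $t\to\infty$.*

*Proof.* Let $1/t<s\le1$. If $v>s+\eta\ell$, then some $P$ satisfies

$$
|\operatorname{tr}PV|>sA(P)+\eta\ell A(P)\ge a_{st}(P)+\eta h_V(P).
$$

Hence $\mathbb P(v-\eta\ell>s)\le\tau_{st}(\eta)/(st)$, and this bound is trivial for $s\le1/t$. Integrate against $2s\,ds$. The last assertion follows by bounded convergence. ∎

**Lemma 4.** *Let $\xi_n(V)=\max_P|\operatorname{tr}PV|/\{a_n(P)+h_V(P)\}$. For all large $n$ and all $r>0$,*

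$$
\mathbb P\{\rho_n>r/(4D)\}\ge c\min\{1,\,n\mathbb P(\xi_n(V)>r)\}.
$$

*Proof.* Take $A=A_n$ from Lemma 2. Mark the indices with $\xi_n(V_i)>r$, thinning them by independent coin tosses so that each index is marked with probability $p=\min\{\mathbb P(\xi_n(V)>r),1/n\}$.

Let $E_j$ be the event that $j$ is the only marked index, that $\ell_i\le1$ for all $i\ne j$, and that $\sum_{i\ne j}\ell_i\le4D$. By (8), the probability that a given index is marked or has $\ell_i>1$ is at most $(D+1)/n$. Given that this happens for no $i\ne j$, the sum $\sum_{i\ne j}\ell_i$ has mean at most $2D$ for large $n$. Hence $\mathbb P(E_j)\ge cp$.

On $E_j$ we have $h_n(P)\le4Da_n(P)+h_{V_j}(P)$, so $\|V_j\|_{h_n}>r/(4D)$. Changing the sign of $V_j$ preserves $E_j$, $h_n$ and the joint law. At least one of $S_n$ and $S_n-2V_j$ has norm at least $\|V_j\|_{h_n}$. Therefore $\mathbb P(E_j,\ \rho_n>r/(4D))\ge cp/2$. The $E_j$ are disjoint, and we sum over $j$. ∎

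**Lemma 5.** *Under (SV), Condition (H) holds at $I$ along a set of logarithmic density one. Under the last condition in Theorem 1(iv), it holds along all integers.*

*Proof.* Take $A=A_n$ from Lemma 2. We first show that (H) holds along any sequence on which

$$
n\mathbb P(\ell>t)\to0\quad\text{for every }t>0. \tag{9}
$$

Since $n\mathbb E\min(\ell,1)^2\le tD+n\mathbb P(\ell>t)$, (9) implies $n\mathbb E\min(\ell,1)^2\to0$. Consider the operator

$$
\sum_{i\le n}A^{-1/2}q_{V_i}A^{-1/2}/\max(1,\ell_i).
$$

By symmetry, (2) and (8), its mean is $\mathrm{Id}$. Since $0\le q_V\le2h_V$, its variance in Hilbert–Schmidt norm is at most $4n\mathbb E\min(\ell,1)^2$. With probability tending to one, all the denominators equal $1$. This gives (H).

Under the condition in Theorem 1(iv), write $\ell=\sum_bh_V(U_b)$ for an $A_n$-orthonormal basis $(U_b)$. By (8), $a_{n/D}(U_b)\le1$, so a union bound gives (9).

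Now assume (SV). By Lemma 2, the nonnegative numbers $g_i=\log\det B_{2^{i+1}}-\log\det B_{2^i}$, defined for large $i$, have Cesàro limit zero. So does the bounded sequence $\sum_i2^{-|i-j|}\min(1,g_i)$, indexed by $j$. By the Koopman–von Neumann lemma, this sequence tends to zero along a set $\mathcal J$ of density one.

The integers in $\bigcup_{j\in\mathcal J}[2^j,2^{j+1})$ have logarithmic density one. Along them, $\det B_{tn}/\det B_n\to1$ for each $t>0$. The two operators are ordered, so $B_{tn}=(1+o(1))B_n$ as forms. The identity $D=\mathbb E\min\{\operatorname{tr}(B_{tn}^{-1}H),tn\}$ now gives $n\mathbb E\min(\ell,t)\to D$ for each $t$. Finally,

$$
t\,n\mathbb P(\ell>2t)\le n\mathbb E\{\min(\ell,2t)-\min(\ell,t)\}\to0,
$$

which is (9). ∎

*Proof of Theorem 1.*

**Part (i).** By (4) and $\kappa_n\le1$, there is $C_1\ge1$, depending only on $k$, with $\mathbb P(\rho_n>C_1)\to0$. Put $\eta_k=4DC_1$. Lemma 4 gives $n\mathbb P(\xi_n(V)>\eta_k)\to0$. Since $a_{\eta_kn}\ge\eta_ka_n$, we obtain $\tau_{\eta_kn}(\eta_k)\to0$. Monotonicity of $a_t$ then gives (K$_{\eta_k}$).

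For (SV), put $Y_i=1+|V_i|$. When $d(\mu_n,I)\le1$, identity (6) with $U=S_n$ and Lemma 1(a) give $|S_n|\le Cd(\mu_n,I)\sum_iY_i$. Hence $|S_n|/\sum_iY_i\overset{\mathbb P}{\to}0$. Changing the sign of the first $V_i$ of maximal norm preserves the joint law, so $\max_iY_i/\sum_iY_i\overset{\mathbb P}{\to}0$. For i.i.d. positive variables, this is equivalent to slow variation of $\mathbb E\min(Y_1,t)$ (O'Brien, 1980; Bingham, Goldie and Teugels, 1987, Sections 8.8 and 8.15).

**Part (ii).** Fix $L>4D$ and $0<\eta\le1$. Put $m=n/L$ and take $A=A_m$ from Lemma 2. The operator $\sum_iA^{-1/2}H_iA^{-1/2}/\max(1,\ell_i)$ has mean $L\,\mathrm{Id}$ and variance at most $LD$. By Chebyshev's inequality,

$$
h_n\ge(L/2)A \tag{10}
$$

with probability at least $1-4D/L$. Next, $a_{\eta m/D}(P)\le\eta A(P)$. So (K$_\eta$) implies that, with probability tending to one,

$$
|\operatorname{tr}PV_i|\le\eta\{A(P)+h_{V_i}(P)\}\quad\text{for all }i\le n\text{ and all }P. \tag{11}
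$$

Let $N=\#\{i:\ell_i>1\}$ and $S'=\sum_iV_i1\{\ell_i\le1,\ v_i\le2\}$. By (8), $\mathbb EN\le LD$. On $\{\ell\le1,\ v\le2\}$ we have

$$
v^2\le2\eta^2\ell+8\min\{(v-\eta\ell)_+,1\}^2 .
$$

Lemma 3 and John's theorem therefore give $\mathbb E\|S'\|_A^2\le2\eta^2LD^2+o(1)$.

Under (11), $\ell_i\le1$ implies $v_i\le2$. Thus (10) and (11) together yield

$$
\rho_n\le\frac2L\|S'\|_A+\eta\Big(1+\frac{2N}{L}\Big).
$$

The right side has mean at most $C\eta+o(1)$. Hence $\limsup_n\mathbb P(\rho_n>\epsilon)\le4D/L+C\eta/\epsilon$. Let $\eta\to0$ and $L\to\infty$, and apply (3).

**Parts (iii) and (iv).** We show that (K$_\eta$), for a single $\eta$, implies $\rho_n\overset{\mathbb P}{\to}0$ along any sequence on which (H) holds at $I$. Along that sequence, (3) then gives $\mu_n\overset{\mathbb P}{\to}I$, and Lemma 4 gives

$$
\tau_n(\eta')\le n\mathbb P\{\xi_n(V)>\min(\eta',1)\}\to0 .
$$

With Lemma 5 and Part (i), this proves both parts.

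Let $A=A_n$ now be the forms in (H). By symmetry and (2), $h_n/A_n\overset{\mathbb P}{\to}1$ uniformly, so $\sum_i\ell_i\overset{\mathbb P}{\to}D$. Taking Laplace transforms gives $n\mathbb E(1-e^{-s\ell})\to sD$ for each $s>0$. The cases $s=1,2$ show that $n\mathbb E(1-e^{-\ell})^2\to0$. Consequently,

$$
n\mathbb E\min(\ell,1)^2\to0,\qquad n\mathbb E\min(\ell,1)\le2D\ \text{ for large }n.
$$

The second bound implies $A_n(P)\ge a_{n/(2D)}(P)$. Lemma 3 and the first bound then give $n\mathbb E\min(v,1)^2\to0$. Truncating at $v_i\le1$ and using John's theorem, we get $\|S_n\|_{A_n}\overset{\mathbb P}{\to}0$. Hence $\rho_n\overset{\mathbb P}{\to}0$. ∎

*Proof of Theorem 3.*

(i) Condition (H) gives $\rho_n(m_n)=(1+o_{\mathbb P}(1))\|S_n^{m_n}\|_{A_n}$. With the invariance of $A_n$, it also gives $\kappa_n(m_n)\overset{\mathbb P}{\to}0$. Apply Theorem 4.

(ii) Sufficiency follows from (i). For necessity, choose $\epsilon_n\to0$ and events $E_n$, with probability tending to one, on which both $d(\mu_n,m_n)$ and the error in (H) are at most $\epsilon_n$. Fix one outcome $\omega_n\in E_n$, and put

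$$
x_n=\mu_n(\omega_n),\qquad A_n'=q_n^{x_n}(\omega_n).
$$

Since $S_n^{x_n}(\omega_n)=0$, the form $A_n'$ is transposition-invariant by (2). On $E_n$, the ratio $Q_{m_n}(\omega)/Q_{m_n}(\omega_n)$ tends to $1$ uniformly. By Lemma 1(a), the same holds with $x_n$ in place of $m_n$. So (H) holds at $(x_n)$ with forms $A_n'$, and (i) applies.

(iii) By symmetry and (2), (H) also holds with the forms $\{A_n(U)+A_n(U^T)\}/2$, which agree with $A_n$ on projections. So (i) applies. Row sums of independent symmetric real variables $\zeta_{ni}$ tend to zero in probability if and only if $\sum_i\mathbb E\min(1,\zeta_{ni}^2)\to0$ (Kallenberg, 2002, Chapter 5). Apply this to the coordinates in an orthonormal basis for the Euclidean norm given by John's theorem. ∎

## Appendix C. Technical details for Examples 1 and 2

In this appendix, constants may depend on $\Lambda$ and on the law of $\Theta$. For bounded $\Theta$, the definition of $h$ gives

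$$
h_{R\Theta}(P)\ge c\{1+|R|\,|[\Theta,P]|^2\}. \tag{12}
$$

**Example 1.** In the first case, all the $X_i$ commute with $P$, and so does $\mu_n$ by uniqueness. Taking the trace of $J(\mu_n)=0$ on the range of $P$ gives $\operatorname{tr}(P\log\mu_n)=n^{-1}\sum_i\operatorname{tr}PV_i$. Necessity now follows from (1), and sufficiency from Theorem 1(ii).

In the second case, put $Y=1+R$. Slow variation of $\mathbb E\min(Y,t)$ is equivalent to $t\mathbb P(Y>t)=o(\mathbb E\min(Y,t))$. This property passes from $1+R|\Theta|$ to $Y$, because $|\Theta|$ is bounded, independent of $R$ and not almost surely zero. Necessity thus follows from Theorem 1(i).

For sufficiency, let $\mathcal C$ be the algebra of matrices commuting with the support of $\Theta$. Given a projection $P$, let $P_1$ be its nearest point in $\mathcal C$, which is symmetric, and put $\Delta=|P-P_1|$. The spectral projection $P_0$ of $P_1$ for $(1/2,\infty)$, possibly zero, lies in $\mathcal C$. It is a nearest symmetric idempotent to $P_1$, so $|P-P_0|\le2\Delta$.

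Relative to $P_0$, the diagonal blocks of $P-P_0$ equal those of $(P-P_0)^2$ up to sign. Since $\Theta$ is block diagonal and $\operatorname{tr}P_0\Theta=0$, we obtain $|\operatorname{tr}PV|\le C\Delta^2Y$.

On the other hand, $|[\Theta,P]|^2\le C\Delta^2$. Also $\mathbb E|[\Theta,P]|^2\ge c\Delta^2$, because the form $U\mapsto\mathbb E|[\Theta,U]|^2$ has kernel $\mathcal C$. So $|[\Theta,P]|^2\ge c\Delta^2$ with probability at least $c$.

Define $b_t>0$ by $b_t=t\,\mathbb E\min(Y,b_t)$. By (12) and independence, $a_n(P)\ge c\Delta^2b_{cn}$. Hence $\tau_n(\eta)\le n\mathbb P(Y>cb_{cn})$, which tends to zero by slow variation. Theorem 1(ii) applies.

**Example 2.** Put $\Theta=e^{\delta Z}\Lambda e^{-\delta Z}=\Lambda+\delta[Z,\Lambda]+O(\delta^2)$. A matrix commuting with $\Lambda$ and with every $[Z,\Lambda]$ commutes with each $e_ae_b^T$ for which $\Lambda_{aa}\ne\Lambda_{bb}$, and is therefore scalar. By compactness and $\mathbb EZ=0$, it follows that $\mathbb E_Z|[\Theta,P]|^2\ge c\delta^2$ for small $\delta$ and all projections $P\ne I$.

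If $\beta\le1/2$, then $\mathbb E(|R|\delta^2)=\infty$. By (12) and $h_V(P)\le C(1+|R|)$,

$$
a_n(P)/n\ge\mathbb E[h_V(P);\,|R|\le cn]\to\infty
$$

uniformly in $P\ne I$. Since $\operatorname{tr}V=0$ and $\mathbb P(|R|>t)\le1/t$, every (K$_\eta$) holds.

If $\beta>1/2$, take $P=e_ae_a^T$ with $\Lambda_{aa}\ne0$. The nonzero eigenvalue gaps of $\Theta$ are bounded below, so $h_V(P)\le1+C|R|\delta^2$. This bound is integrable, so $a_n(P)\le Cn$. As $|R|\to\infty$, we have $|\operatorname{tr}PV|\sim|\Lambda_{aa}R|$ and $h_V(P)=o(|R|)$. Thus $\liminf_n\tau_n(\eta)>0$ for every $\eta$, and the weak law fails by Theorem 1(i).

## Appendix D. Sharpness of Theorem 1: proof of Theorem 2

It suffices to treat $k=3$. The bulk of $\nu$ will confine the mean to a submanifold, on which rare distant observations are harmless. The law $\nu'$ will confine it further, to a submanifold on which they are not.

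**Step 1: the bulk.** Let $Z$ be a symmetric real variable with $n\mathbb P(|Z|>n)\to0$ and $\mathbb E|Z|=\infty$. Put $E=e_3e_3^T$ and $F=e_2e_3^T+e_3e_2^T$. Let $\nu_0$ and $\nu'$ be the laws of $e^{ZE}$ and $e^{ZF}$. Then assertion (ii) holds. Set

$$
\mathcal M=\{x:[x,E]=0\},\qquad\mathcal M'=\{x\in\mathcal M:[x,F]=0\}=\{\operatorname{diag}(s,t,t)\}.
$$

For $x=e^w$, define $G_V(x)=\frac12\{d^2(x,e^V)-|V-w|^2\}$. It is nonnegative by nonpositive curvature, and it vanishes when $V$ and $w$ commute. By Lemma 1(b), applied to the single observation $e^V$, the second derivative of $t\mapsto\frac12d^2(e^{tw},e^V)$ is $Q_{e^{tw}}(w)$. Taylor's formula and Lemma 1(a) give

$$
G_V(e^w)\ge\tfrac12e^{-2|w|}h_V(w)-\tfrac12|w|^2. \tag{13}
$$

Moreover, $h_{ZE}(w)\ge\frac14|Z||[E,w]|^2$, and likewise for $F$.

**Step 2: the distant observations.** For $0<\theta<\pi/2$, let $u$ and $v$ be the unit vectors in the directions

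$$
(\sin\theta,\cos\theta,\sqrt{\cos\theta})\quad\text{and}\quad(0,1,-\sqrt{\cos\theta}).
$$

They are orthogonal. Put

$$
W_\theta=uu^T-vv^T,\qquad b_+(x)=\log(u^Tx^{-1}u)+\log(v^Txv),\qquad b_-(x)=b_+(x^{-1}).
$$

The largest eigenvalue of $x^{-1}e^{rW_\theta}$ is $e^ru^Tx^{-1}u+O(1)$, and that of its inverse is $e^rv^Txv+O(1)$. The determinant shows that the remaining eigenvalue is bounded away from $0$ and $\infty$. Hence, as $r\to\infty$, uniformly on compact sets,

$$
\tfrac12\{d^2(x,e^{\pm rW_\theta})-d^2(I,e^{\pm rW_\theta})\}=r\,b_\pm(x)+O(1). \tag{14}
$$

Let $\Omega$ act on $\operatorname{span}(e_1,e_2)$ as the reflection exchanging $(\sin\theta,\cos\theta)$ and $(0,1)$, and let $\Omega e_3=-e_3$. Then $\Omega u=v$. So the isometric involution $x\mapsto\Omega x^{-1}\Omega$ preserves $\mathcal M$, $b_+$ and $b_-$. The functions $b_\pm$ are geodesically convex, so replacing a point by the midpoint between it and its image increases neither of them.

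The fixed points in $\mathcal M$ form the geodesic $x(s)=\exp\{s(fg^T+gf^T)\}$, where

$$
f=(\sin\tfrac\theta2,\cos\tfrac\theta2,0),\qquad g=(\cos\tfrac\theta2,-\sin\tfrac\theta2,0).
$$

On this geodesic,

$$
b_\pm(x(s))=2\log\frac{\cosh s\mp\sin\theta\sinh s+\cos\theta}{1+\cos\theta},
$$

with minima at $\tanh s=\pm\sin\theta$. Consequently, for all $\alpha_\pm\ge0$, the function $\alpha_+b_++\alpha_-b_-$ attains its minimum over $\mathcal M$ on the segment

$$
\Sigma_\theta=\{x(s):|\tanh s|\le\sin\theta\},
$$

which shrinks to $I$ as $\theta\to0$. On $\mathcal M'$, in contrast,

$$
b_+(\operatorname{diag}(s,t,t))=\log\{(1-\cos\theta)t/s+\cos\theta\}
$$

has no minimizer.

**Step 3: the law $\nu$.** Write $W_j=W_{\theta_j}$ and $r_j=L_j/p_j$, and put

$$
\nu=\Big(1-\sum_jp_j\Big)\nu_0+\sum_{j\ge1}\frac{p_j}{2}\big(\delta_{\exp(r_jW_j)}+\delta_{\exp(-r_jW_j)}\big).
$$

We call $\exp(\pm r_jW_j)$ the observations of type $j$. The parameters are chosen inductively. Given those with index below $j$, set

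$$
\Psi_j(x)=\tfrac12d^2(x,I)+\sum_{i<j}\frac{p_i}{2}\{G_{r_iW_i}(x)+G_{-r_iW_i}(x)\}.
$$

This function is continuous and vanishes at $I$.

First choose $\theta_j$ so small that $\Psi_j\le1/(4j^2)$ on $\Sigma_{\theta_j}$. From now on $b_\pm$ refer to $\theta_j$. Next, since $b_+$ has no minimizer on $\mathcal M'$, we can choose $x_j\in\mathcal M'$ and $L_j>0$ with

$$
L_j\Big\{\min_{x\in\mathcal M',\ d(x,I)\le j}b_+(x)-b_+(x_j)\Big\}>\Psi_j(x_j)+1. \tag{15}
$$

Finally, $p_j\le p_{j-1}/100$, with $p_0=1$, is taken small enough for the two steps below. Put $n_j=\lceil1/(jp_j)\rceil$. Limits below are taken as $p_j\to0$. They are uniform in $n\ge n_j$, in the later parameters, and over compact sets of $x$.

**Step 4: the weak law for $\nu$.** Let $\Phi_n(x)=(2n)^{-1}\sum_i\{d^2(x,X_i)-d^2(I,X_i)\}$. Let $N_\pm$ count the two kinds of observations of type $j$, and put $\alpha_\pm=r_jN_\pm/n$. On the event that no later type occurs,

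$$
\Phi_n=\Psi_j+\Gamma_n+\alpha_+b_++\alpha_-b_-+o_{\mathbb P}(1), \tag{16}
$$

where $\Gamma_n=n^{-1}\sum G_{V_i}$, the sum being over the bulk observations. Indeed, the linear terms of the bulk vanish by (1). The earlier types are bounded and obey the ordinary weak law. Type $j$ is covered by (14).

The function $\Gamma_n$ is nonnegative and vanishes on $\mathcal M$. By (13) and $\mathbb E|Z|=\infty$, it tends to infinity in probability, uniformly on compact sets disjoint from $\mathcal M$.

Since $\mathbb E(\alpha_++\alpha_-)=L_j$, we have $\alpha_++\alpha_-\le jL_j$ with probability at least $1-1/j$. On this event, the functions $\alpha_+b_++\alpha_-b_-$ range over a locally bounded, equicontinuous family. Let $b_*$ be the minimum of $\alpha_+b_++\alpha_-b_-$ over $\mathcal M$. Then (16) gives

$$
\min_{d(x,I)=1/j}\Phi_n\ge\frac1{2j^2}+b_*-o_{\mathbb P}(1),\qquad
\min_{\Sigma_{\theta_j}}\Phi_n\le\frac1{4j^2}+b_*+o_{\mathbb P}(1).
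$$

The segment $\Sigma_{\theta_j}$ lies inside the sphere $d(x,I)=1/j$. When the error terms are small, convexity of $\Phi_n$ places $\mu_n$ inside it as well.

For $n<n_{j+1}$, a later type occurs with probability at most $2/(j+1)$. For small enough $p_j$, therefore,

$$
\mathbb P\{d(\mu_n,I)>1/j\}\le4/j\qquad(n_j\le n<n_{j+1}).
$$

This proves assertion (i).

**Step 5: the mixture.** Sample from $(\nu+\nu')/2$ with $n=\lfloor1/p_j\rfloor$ and $j\ge2$. Expansion (16) holds with two changes. The function $\Psi_j$ is replaced by one lying between $0$ and $\Psi_j$. The term $\Gamma_n$ includes the observations from $\nu'$, so it vanishes on $\mathcal M'$ and diverges off $\mathcal M'$.

The probability that $N_+=1$ and $N_-=0$ tends to $e^{-1/2}/4>0.15$. On this event, $\alpha_+\to L_j$ and $\alpha_-=0$. A later type occurs with probability at most $1/100$. By (15) and (16), for small enough $p_j$,

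$$
\mathbb P\Big\{\Phi_n(x_j)<\min_{d(x,I)\le j}\Phi_n(x)\Big\}\ge\frac1{10}.
$$

Thus $\mathbb P\{d(\mu_n,I)>j\}\ge1/10$ at $n=\lfloor1/p_j\rfloor$ for every $j\ge2$, which proves assertion (iii). ∎
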